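# Submodularity on Anisotropic Diffusion via a Single Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a heat source to a system helps less when other sources are already present. Kim, Xing, Fei-Fei and Kanade based their cosegmentation algorithm on this fact: under linear anisotropic diffusion, the temperature at each point and time is a nondecreasing submodular function of the source set. In this paper, we prove their theorem by subtracting the diffusion equations of two source sets. The marginal gain then solves a linear system whose entries are nonnegative and can only decrease as sources are added, and both properties are read off at once. No random walk, maximum principle or case analysis is needed. The proof covers finite systems with nonnegative conductances and zero initial temperature, in continuous time or with stable explicit time steps, including the steady state. Together with Kato's product formula, the same subtraction handles compact sources in a bounded Euclidean domain with an insulated boundary and a bounded, uniformly elliptic tensor.

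## 1. Introduction

Temperature maximization asks for the positions of $K$ heat sources that make a system as warm as possible. Kim et al. [7] used it to model diversity ranking, segmentation and cosegmentation. Their main theorem states that the temperature is nondecreasing and submodular in the source set, so that greedy placement achieves a constant factor of the optimum.

Submodularity compares four temperatures, but it says only that one quantity, the marginal gain, is monotone. Our approach is to write down the equation of that quantity. The idea fits in one sentence: *the marginal gain evolves by a nonnegative matrix, and the existing sources do nothing but set entries of that matrix to zero.*

### 1.1. Relations to Previous work

The theorem is due to [7], whose proof appears in a supplement on which we do not rely. Table 1 compares our argument with the other routes known to us.

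**Random walks:** The simplest earlier proof that we know represents the temperature as the probability that a killed random walk has reached a source. Versions of this method appear for finite horizons [8], continuous-time consensus [3] and steady states [13]. A concise recent account of the steady state is [1, Theorems 2.2, 2.3 and 4.1]. One introduces a Markov chain, identifies its hitting probability with the solution of the equation, verifies submodularity on each path, and averages. We work on the equation itself and need none of these steps. The two proofs are related, since expanding our matrix powers gives sums over walks. In discrete time, where the walk proof is already short, the saving is modest. In continuous time, we also avoid constructing a continuous-time process or taking a limit of time steps.

**Maximum principle and induction:** In potential theory, submodularity is called strong subadditivity and goes back to Choquet [2]. The classical comparison argument bounds the solution, then its first differences, and then its second differences, checking a sign on the source sets at each stage. One can also propagate the four-term inequality by induction on time, with monotonicity as a separate input, as [11] does for a related Markov chain objective. We never form a second difference.

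**Matrix methods:** The closest earlier idea is that of Mai and Abed [9]. For stationary and time-summed objectives with sources attached through additional links, they use M-matrix theory to write the first variation as a product of nonnegative decreasing factors. Golnari et al. [5] give a product formula for the steady-state marginal gain. Our gain equation is a time-dependent counterpart of these formulas that requires no matrix inverse. Block triangular matrices are a standard device for differences and integrals of matrix exponentials [12].

| Approach | Preliminary step | What remains to be checked |
|---|---|---|
| Ours | Subtract two equations | Three sets shrink as $\mathcal S$ grows |
| Random walks | Introduce a chain and prove the hitting formula | Monotonicity and submodularity on each path |
| Maximum principle | Prove a comparison principle | Signs of differences of orders 0, 1 and 2 |
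| Induction on time | Prove monotonicity | A four-term inequality at each step |

Table 1. Comparison of proof strategies.

### 1.2. Summary of Contributions

This paper contributes the following.

(1) We give a self-contained proof of the theorem of [7] in its stated setting of a discrete system. One calculation gives monotonicity and submodularity, in both discrete and continuous time. The sign condition on the conductances is necessary for the conclusion.

(2) We carry the calculation over to the continuous case mentioned in a footnote of [7], for bounded domains with insulated boundary and bounded, uniformly elliptic tensors. This extension quotes two standard facts on semigroups. The proof in (1) does not depend on it.

## 2. Submodularity and Diffusion

### 2.1. The Marginal Gain on Anisotropic Diffusion

Linear anisotropic diffusion with dissipation is the equation $\partial_t u=\operatorname{div}(D(x)\nabla u)-z(x)u$. As in [7], the system $\Omega$ is discrete, the sources have temperature one, and the environment $g$ has temperature zero. We take $\Omega$ finite.¹

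On such a system, the tensor $D$ is represented by conductances $d_{xy}\ge0$ between distinct points, and $z_x\ge 0$ is the conductance from $x$ to $g$. We do not require symmetry or connectivity. For a source set $\mathcal S\subseteq\Omega$, the temperature $u(x,t;\mathcal S)$ is defined by

$$
\begin{aligned}
&\frac{\partial u(x,t)}{\partial t}=\sum_{y\in\Omega\setminus\{x\}}d_{xy}\big(u(y,t)-u(x,t)\big)-z_xu(x,t),\quad u(x,0)=0 &&\text{for }x\in\Omega\setminus\mathcal S,\\
&u(g,t)=0,\quad u(s,t)=1&&\text{for }s\in\mathcal S.
\end{aligned}\tag{1}
$$

Let $a_x=z_x+\sum_{y\ne x}d_{xy}$ be the degree of $x$. In discrete time, the derivative is replaced by a forward difference whose step $\tau$ satisfies the usual stability bound $\tau a_x\le1$ for all $x$. In continuous time, choose any $\tau>0$ with this property. In both cases we take $\tau$ as the unit of time, so that $a_x\le1$. The value at $t=\infty$ is the limit as $t\to\infty$.

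To treat the two time models together, write $f^+(t)=f(t+1)$ in discrete time and $f^+=f+\partial_t f$ in continuous time. For any square matrix $\mathbf B$, the solution of $w^+=\mathbf Bw$ is, respectively,

$$
w(t)=\mathbf B^t\,w(0)\qquad\text{or}\qquad w(t)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,\mathbf B^k\,w(0).\tag{2}
$$

Define a matrix $\mathbf P$ on $\Omega\cup\{g\}$ by $P_{xy}=d_{xy}$, $P_{xg}=z_x$, $P_{xx}=1-a_x$ and $P_{gg}=1$, with all other entries zero. Then $\mathbf P\ge0$ entrywise, $\mathbf P\mathbf 1=\mathbf 1$, and Eq.(1) says that $u^+=\mathbf Pu$ outside $\mathcal S$. For a set $X$, let $\mathbf P_X$ be $\mathbf P$ with the rows outside $X$ set to zero. Complements are taken in $\Omega\cup\{g\}$.

**Theorem 1 (Submodularity on Anisotropic Diffusion [7]).** *For the system of Eq.(1), in either time model, every $x\in\Omega$ and every time $t$, including $t=\infty$, satisfy:*

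- *(T1) $u(x,t;\emptyset)=0$.*
- *(T2) $u(x,t;\mathcal S)$ is nondecreasing and submodular in $\mathcal S$. That is, for every $\mathcal A\subseteq\Omega$, the gain $u(x,t;\mathcal S\cup\mathcal A)-u(x,t;\mathcal S)$ is nonnegative and nonincreasing in $\mathcal S$.*

**Proof.** The vector $v_{\mathcal S}=\mathbf 1-u(\cdot\,;\mathcal S)$ vanishes on $\mathcal S$, and $\mathbf P\mathbf 1=\mathbf 1$. Hence

$$
v_{\mathcal S}^+=\mathbf P_{\mathcal S^c}\,v_{\mathcal S},\qquad v_{\mathcal S}(0)=\mathbf 1_{\mathcal S^c}.\tag{3}
$$

In particular $v_\emptyset\equiv\mathbf 1$, which is (T1).

The gain is $h=v_{\mathcal S}-v_{\mathcal S\cup\mathcal A}$. Subtract Eq.(3) for $\mathcal S\cup\mathcal A$ from Eq.(3) for $\mathcal S$. Since $\mathbf P_{\mathcal S^c}-\mathbf P_{(\mathcal S\cup\mathcal A)^c}=\mathbf P_{\mathcal A\setminus\mathcal S}$, we obtain

$$
\begin{pmatrix}h\\ v_{\mathcal S\cup\mathcal A}\end{pmatrix}^{+}
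=\begin{pmatrix}\mathbf P_{\mathcal S^c}&\mathbf P_{\mathcal A\setminus\mathcal S}\\ 0&\mathbf P_{(\mathcal S\cup\mathcal A)^c}\end{pmatrix}
\begin{pmatrix}h\\ v_{\mathcal S\cup\mathcal A}\end{pmatrix},
\qquad
\begin{pmatrix}h\\ v_{\mathcal S\cup\mathcal A}\end{pmatrix}(0)=\begin{pmatrix}\mathbf 1_{\mathcal A\setminus\mathcal S}\\ \mathbf 1_{(\mathcal S\cup\mathcal A)^c}\end{pmatrix}.\tag{4}
$$

The sets $\mathcal S^c$, $\mathcal A\setminus\mathcal S$ and $(\mathcal S\cup\mathcal A)^c$ shrink as $\mathcal S$ grows. So every entry of this matrix and of this initial vector is nonnegative and nonincreasing in $\mathcal S$. By Eq.(2), the same holds for $h(t)$, which is (T2). Both statements pass to the limit $t\to\infty$. ∎

**The steady state:** The limit at $t=\infty$ always exists. The vectors $\mathbf P_{\mathcal S^c}^k\mathbf 1_{\mathcal S^c}$ are nonnegative and nonincreasing in $k$, because $\mathbf P_{\mathcal S^c}\mathbf 1_{\mathcal S^c}\le\mathbf 1_{\mathcal S^c}$. They therefore converge to a fixed vector of $\mathbf P_{\mathcal S^c}$, and their Poisson averages in Eq.(2) have the same limit. Thus $u(\cdot,\infty;\mathcal S)$ solves the stationary equations $a_xu(x)=\sum_y d_{xy}u(y)$ for $x\in\Omega\setminus\mathcal S$, which are those of [7, Eq.(4)].

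**The hypotheses:** The zero initial temperature is forced by (T1) at $t=0$. The sign of the conductances is forced by (T2): if $d_{xy}<0$, then $u(x,t;\{y\})=d_{xy}t+O(t^2)$ is negative for small $t>0$, or after one discrete step. The step bound cannot be dropped either. For two insulated points with $\tau d_{xy}>1$, one step gives $u(x,\tau;\{y\})>1=u(x,\tau;\{x,y\})$.

Summing over $x$ shows that the total temperature $U(t;\mathcal S)=\sum_{x\in\Omega}u(x,t;\mathcal S)$ also satisfies (T1) and (T2). The greedy guarantee in [7] then follows from a classical result.

**Theorem 2 ([10]).** *Let $U$ be a nondecreasing submodular function on the subsets of a finite set, with $U(\emptyset)=0$. Starting from $\emptyset$ and adding an element of largest marginal gain $K$ times yields a set of value at least $(1-1/e)\max_{|\mathcal S|\le K}U(\mathcal S)$.*

¹ The proof of Theorem 1 is unchanged for countable $\Omega$ with $\sup_x a_x<\infty$, with $\mathbf P$ acting on bounded functions and $u$ the bounded solution.

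### 2.2. Example: Diversity ranking

In diversity ranking, one works at the steady state and adds a single source $s\notin\mathcal S$. The first row of Eq.(4) then says that $h=0$ on $\mathcal S$ and, for $x\in\Omega\setminus\mathcal S$,

$$
a_xh(x)-\sum_{y\in\Omega\setminus\{x\}} d_{xy}h(y)=q\,\mathbf 1_{\{s\}}(x),\qquad
q=z_s+\sum_{y\in\Omega\setminus\{s\}} d_{sy}\big(1-u(y,\infty;\mathcal S\cup\{s\})\big).
$$

Here $q$ is the heat output of the new source. The gain is the temperature produced by injecting $q$ at $s$ while the old sources act as sinks. Enlarging $\mathcal S$ both lowers this output and adds sinks, which is why the greedy algorithm favors points far from those already ranked.

## 3. Continuous Domains

In this section, we apply the same subtraction to the partial differential equation. The remaining work is a passage to the limit.

### 3.1. Diffusion on a Bounded Domain

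Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $D$ be measurable, symmetric, bounded and uniformly positive definite, and let $z\ge0$ be bounded and measurable. The boundary is insulated, so heat is lost only through $z$. Write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and set

$$
E(f,\varphi)=\int_\Omega\big(\nabla f\cdot D\nabla\varphi+zf\varphi\big)\,dx\qquad\text{for }f,\varphi\in H^1(\Omega).
$$

For measurable $X\subseteq\Omega$, let $W(X)=\{f\in H^1(\Omega):f=0\text{ a.e. on }X\}$. For a compact source set $\mathcal S\subset\Omega$, let $\mathcal S_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\mathcal S)\le\varepsilon\}$. The Dirichlet condition on $\mathcal S$ is expressed by the space $V_{\mathcal S}$, the $H^1$-closure of $\bigcup_{\varepsilon>0}W(\mathcal S_\varepsilon)$. The temperature is $u=1-v_{\mathcal S}$, where $v_{\mathcal S}$ is the weak solution, with values in $V_{\mathcal S}$, of

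$$
\frac{d}{dt}(v_{\mathcal S},\varphi)+E(v_{\mathcal S},\varphi)=(z,\varphi)\quad\text{for all }\varphi\in V_{\mathcal S},\qquad v_{\mathcal S}(0)=\mathbf 1_{\Omega\setminus\mathcal S}.\tag{5}
$$

For a closed subspace $W\subseteq H^1(\Omega)$, let $\Pi_W$ be the orthogonal projection onto its $L^2$-closure. Let $H_W$ be the self-adjoint operator of $E$ restricted to $W$, and put $T_W(t)=e^{-tH_W}\Pi_W$. The $L^2$-closure of $V_{\mathcal S}$ is $L^2(\Omega\setminus\mathcal S)$, so Duhamel's formula gives

$$
v_{\mathcal S}(t)=T_{V_{\mathcal S}}(t)\mathbf 1+\int_0^tT_{V_{\mathcal S}}(r)\,z\,dr.\tag{6}
$$

We quote two facts about the source-free semigroup $T=T_{H^1}$. Neither compares different source sets.

- (F1) $T(t)$ maps nonnegative functions to nonnegative functions (the Beurling–Deny criterion [4, §1.3]).
- (F2) For measurable $X$, $t>0$ and $f\in L^2(\Omega)$, we have $\big(\mathbf 1_{\Omega\setminus X}\,T(t/n)\big)^nf\to T_{W(X)}(t)f$ in $L^2$ as $n\to\infty$. This is Kato's product formula [6] for $E$ and the zero form on $L^2(\Omega\setminus X)$.

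### 3.2. Submodularity in the Limit

**Theorem 3 (Continuous Domains).** *Under the assumptions of Section 3.1, (T1) and (T2) hold almost everywhere in $\Omega$, for compact source sets and every $t\in[0,\infty]$.*

**Proof.** Say that a family of functions $F(X)$ has property $(*)$ if $F(X)-F(X\cup A)$ is nonnegative and nonincreasing in $X$ for every $A$. This property survives sums, integrals and $L^2$ limits.

Fix $f\ge0$ in $L^2$, $t>0$ and $n\ge1$, and put $\mathbf P_X=\mathbf 1_X\,T(t/n)$. The functions $\mathbf P_{X^c}^kf$ obey the discrete recursion of Eq.(3). Subtraction gives the recursion of Eq.(4), now with initial vector $(0,f)$. By (F1), its blocks preserve nonnegativity and decrease as $X$ grows. Hence $\mathbf P_{X^c}^nf$ has $(*)$, and by (F2) so does $T_{W(X)}(t)f$. Since $(\mathcal S\cup\mathcal A)_\varepsilon=\mathcal S_\varepsilon\cup\mathcal A_\varepsilon$, the family $\mathcal S\mapsto T_{W(\mathcal S_\varepsilon)}(t)f$ has $(*)$ as well.

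We let $\varepsilon\downarrow0$ by a standard argument. Put $R_W=(1+H_W)^{-1}\Pi_W$. Then $R_Wf$ is the orthogonal projection of $R_{H^1}f$ onto $W$ for the inner product $E(\cdot,\cdot)+(\cdot,\cdot)$. The spaces $W(\mathcal S_\varepsilon)$ increase and their union is dense in $V_{\mathcal S}$, so $R_{W(\mathcal S_\varepsilon)}\to R_{V_{\mathcal S}}$ strongly. Moreover $0\le R_W\le1$ and $T_W(t)=\psi(R_W)$, where $\psi(r)=e^{t-t/r}$, with $\psi(0)=0$, is continuous on $[0,1]$. Approximating $\psi$ uniformly by polynomials gives $T_{W(\mathcal S_\varepsilon)}(t)f\to T_{V_{\mathcal S}}(t)f$. This limit is therefore nonnegative and has $(*)$.

By Eq.(6), $v_{\mathcal S}(t)$ has $(*)$ for $t>0$, which is (T2). At $t=0$ the gain is $\mathbf 1_{\mathcal A\setminus\mathcal S}$, so (T2) holds there too. The constant $v_\emptyset=1$ solves Eq.(5), which gives (T1).

Finally, as $t\to\infty$, the first term of Eq.(6) converges in $L^2$ by the spectral theorem. The second increases with $t$ and is at most $v_{\mathcal S}(t)\le v_\emptyset(t)=1$, so it converges too. Both statements pass to the limit. ∎

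## 4. Conclusion

We derived the submodularity theorem of [7] from the equation of the marginal gain. On a finite system with nonnegative conductances, sources only delete entries of the nonnegative matrix that governs this gain, and the theorem follows in discrete time, in continuous time and at the steady state. With standard semigroup approximations, the same equation gives the result for uniformly elliptic diffusion on bounded domains with insulated boundary.

## References

[1] J. D. Allagan, K. Pereyra, and W. A. Massey. Discounted Hitting Domination on Graphs with Submodularity, Complexity and Exact Algorithms. arXiv:2609.31535, 2026.

[2] G. Choquet. Theory of Capacities. *Ann. Inst. Fourier*, 5:131–295, 1954.

[3] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran. Minimizing Convergence Error in Multi-Agent Systems via Leader Selection: A Supermodular Optimization Approach. arXiv:1306.4949, 2013.

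[4] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[5] G. Golnari, A. Asiaee, A. Banerjee, and Z.-L. Zhang. Revisiting Non-Progressive Influence Models: Scalable Influence Maximization in Social Networks. arXiv:1412.5718, 2014.

[6] T. Kato. Trotter's Product Formula for an Arbitrary Pair of Self-Adjoint Contraction Semigroups. In *Topics in Functional Analysis*, pages 185–195. Academic Press, 1978.

[7] G. Kim, E. P. Xing, L. Fei-Fei, and T. Kanade. Distributed Cosegmentation via Submodular Optimization on Anisotropic Diffusion. In *ICCV*, 2011.

[8] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. Random-walk Domination in Large Graphs: Problem Definitions and Fast Solutions. arXiv:1302.4546, 2013.

[9] V. S. Mai and E. H. Abed. Optimizing Leader Influence in Networks through Selection of Direct Followers. arXiv:1806.07070, 2018.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Math. Prog.*, 14:265–294, 1978.

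[11] N. Rosenfeld and A. Globerson. Optimal Tagging with Markov Chain Optimization. arXiv:1605.04719, 2016.

[12] C. F. Van Loan. Computing Integrals Involving the Matrix Exponential. *IEEE Trans. Automatic Control*, 23(3):395–404, 1978.

[13] Y. Yi, T. Castiglia, and S. Patterson. Shifting Opinions in a Social Network Through Leader Selection. arXiv:1910.13009, 2019.
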